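# A Tikhonov-type regularization for explicitly quasi-convex equilibrium problems and applications to quasi-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularization of a pseudo-monotone bifunction $\Phi$ by a pseudo-monotone bifunction $\theta$ without convexity in the second variable. The Tikhonov problem for $\Phi+\epsilon\theta$ may then be unsolvable for all small $\epsilon$, and no other nondecreasing, upper semicontinuous pointwise combination of $\Phi$ and $\theta$ works in general. We replace the sum by a maximum governed by a discrepancy function. Suppose that both bifunctions are explicitly quasi-convex and upper hemicontinuous in the second variable, and satisfy semicontinuity and coercivity conditions on a norm compact or weakly compact set. Then every new regularized problem is solvable, and the solutions cluster only at solutions of the bilevel problem. They converge if $\Phi$ and $\theta$ do not vanish together on a segment, which is weaker than strict pseudo-monotonicity of $\theta$. We apply the result to quasi-hemivariational inequalities whose data are semicontinuous only along segments.

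*Keywords:* Equilibrium problem, regularization method, explicit quasi-convexity, pseudo-monotonicity, discrepancy principle, quasi-hemivariational inequality.

*2020 MSC:* 47J20, 49J40, 90C26, 90C33

## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. We are given two *equilibrium bifunctions* $\Phi,\theta:C\times C\to\mathbb R$, that is, bifunctions vanishing on the diagonal. The *equilibrium problem* (see Blum and Oettli (1994)) is

$$\text{find } x\in C \text{ such that } \Phi(x,y)\ge0\quad\forall y\in C. \tag{EP}$$

We write $SEP(C,\Phi)$ for its solution set. The Tikhonov method considers, for $\epsilon>0$, the problem

$$\text{find } x\in C \text{ such that } \Phi(x,y)+\epsilon\theta(x,y)\ge0\quad\forall y\in C. \tag{REP}$$

Its aim is to reach, as $\epsilon\to0$, a solution of the bilevel problem

$$\text{find } x\in SEP(C,\Phi) \text{ such that } \theta(x,y)\ge0\quad\forall y\in SEP(C,\Phi). \tag{E-LP}$$

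For pseudo-monotone $\Phi$ and strongly monotone $\theta$, this method was developed by Hung and Muu (2011) and Dinh and Muu (2011); see also Dinh et al. (2014). Konnov and Dyabilkin (2011), He (2012) and Bianchi et al. (2021) work with other coercivity or monotonicity assumptions. These papers concern variational inequalities, or bifunctions that are convex in the second variable.

The closest result to ours is Theorem 3.1 of Alleche et al. (2015), which we quote from the preprint version. There $\Phi$ is pseudo-monotone and $\theta$ is strictly pseudo-monotone. Both are quasi-convex in the second variable and upper semicontinuous in the first on a compact set $K$. For some $y_0$, the functions $\Phi(\cdot,y_0)$ and $\theta(\cdot,y_0)$ are negative outside $K$. The theorem asserts that (REP) is solvable and that its solutions converge to the unique solution of (E-LP).

The proof of solvability applies Ky Fan's inequality to $\Phi+\epsilon\theta$, so it needs the *sum* to be quasi-convex. Without that assumption the assertion fails, even for polynomials on $[0,1]^2$ (Example 3.5). The journal version may be formulated differently, and our counterexamples concern only the statement just recalled. In a related setting, Després and Pischke (2026) note that it is unclear whether a proximal method of Iusem and Lara (2022) for strongly quasi-convex bifunctions is well defined.

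In this paper, we obtain a regularization theorem with no assumption on the sum (Theorem 3.1). The regularized problem has to be changed for this purpose, and Proposition 3.7 rules out two large classes of candidates. Besides covering bifunctions whose sums are not quasi-convex, the theorem has the following features.

1. Strict pseudo-monotonicity of $\theta$ is weakened to the requirement that $\Phi$ and $\theta$ do not vanish together on a segment.
2. The set $K$ may be weakly compact. The convergence is then weak, and it is strong for the regularizers of Corollary 3.2.
3. Upper hemicontinuity in the first variable suffices for bifunctions that are lower semicontinuous in the second.
4. The solution set of (EP) may be unbounded.
5. Under the condition in item 1, the regularized solutions that are not equilibria of $\theta$, if there are any, form the interior of a single arc ending at the limit.

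In return, we assume that the bifunctions are explicitly quasi-convex and upper hemicontinuous in the second variable. Both properties are automatic in the convex case, where we recover the classical statement for (REP) (Corollary 3.3). Explicit quasi-convexity of $\Phi$ cannot be replaced by quasi-convexity, since (E-LP) may then have no solution (Example 3.6). If it is the only addition to the hypotheses of Alleche et al. (2015), a variant of our method is still solvable and convergent (Proposition 3.4). Section 4 treats quasi-hemivariational inequalities.

The construction borrows the discrepancy principle of Morozov (1966) and the use of maxima in place of weighted sums in multicriteria optimization (Bowman (1976)). When $\Phi$ and $\theta$ come from objective functions, our connectedness statements are related to those of Schaible (1983) and Warburton (1983) for Pareto sets.

## 2. Notations and preliminary results

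We fix on $E$ a topology $\tau$, which is either the norm topology or the weak topology. Unless stated otherwise, topological terms refer to $\tau$, and "near $x$" means on a neighborhood of $x$ in $C$. Semicontinuity on $K\subset C$ means semicontinuity, as a function on $C$, at each point of $K$. We put $r_+=\max\{r,0\}$.

A function $g:C\to\mathbb R$ is

1. *upper hemicontinuous* at $x$ if $\limsup_{t\downarrow0}g(x+t(y-x))\le g(x)$ for all $y\in C$;
2. *explicitly quasi-convex* if it is quasi-convex and $g<\max\{g(u),g(v)\}$ on $]u,v[$ whenever $g(u)\ne g(v)$.

Convex functions have both properties.

An equilibrium bifunction $f$ is *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. Equivalently, $f(y,x)>0$ implies $f(x,y)<0$. It is *strictly pseudo-monotone* if $f(x,y)\ge0$ and $x\neq y$ imply $f(y,x)<0$.

**Definition 2.1.** An equilibrium bifunction $f$ is *admissible* on $K\subset C$ if:

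- (A1) $f$ is pseudo-monotone on $C$;
- (A2) $f$ is explicitly quasi-convex and upper hemicontinuous in its second variable on $C$;
- (A3) either (a) $f$ is upper semicontinuous in its first variable on $K$, or (b) $f$ is upper hemicontinuous in its first variable on $K$ and norm lower semicontinuous in its second variable on $C$.

Alternative (b) does not depend on $\tau$. Assertion 4 below is a local form of the Minty argument in Bianchi and Schaible (1996).

**Proposition 2.2.** *Let $f$ be admissible on $K$ and let $x,u,v\in C$.*

1. *If $f(x,u)\le0$ and $f(x,v)<0$, then $f(x,\cdot)<0$ on $]u,v]$.*
2. *If $f(x,u)<c$, then $f(x,u+t(v-u))<c$ for all small $t>0$.*
3. *If $x\in K$ and $f(v,x)>0$, then $f(\cdot,v)<0$ near $x$.*
4. *Let $x\in K$, $f(x,v)<0$ and $v_t=x+t(v-x)$. For each sufficiently small $t>0$, we have $f(v_t,x)>0$, and $f(\cdot,v_t)<0$ near $x$.*
5. *If $u\ne v$ and both $f(u,\cdot)$ and $f(v,\cdot)$ are nonnegative on $[u,v]$, then $f=0$ on $]u,v[\,\times[u,v]$.*

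*Proof.* Assertion 1 follows from explicit quasi-convexity alone, and assertion 2 from upper hemicontinuity.

We prove 3. Under (a), it suffices to note that $f(x,v)<0$. Under (b), the set $\{f(v,\cdot)\le0\}$ is convex and norm closed, hence $\tau$-closed. Thus $f(v,\cdot)>0$ near $x$, and pseudo-monotonicity applies.

We prove 4. Under either alternative, $f(\cdot,v)$ is upper hemicontinuous at $x$, so $f(v_t,v)<0$ for small $t>0$. If $f(v_t,x)\le0$, assertion 1 would give $f(v_t,v_t)<0$. Hence $f(v_t,x)>0$, and assertion 3 applies.

For 5, let $w\in\,]u,v[$. Then $f(w,u)\le0$ and $f(w,v)\le0$, so $f(w,\cdot)\le0$ on $[u,v]$. Suppose $f(w,y)<0$ for some $y\in[u,v]$. Since $w$ lies in $]u,y]$ or in $]v,y]$, assertion 1 gives the contradiction $f(w,w)<0$. $\square$

From now on, we write
$$S=SEP(C,\Phi),\qquad S'=SEP(C,\theta),$$
and we use the following coercivity condition.

- (C) The set $K\subset C$ is compact, and there is $y_0\in C$ with $\Phi(x,y_0)\le0$ and $\theta(x,y_0)<0$ for all $x\in C\setminus K$.

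If $\Phi$ is pseudo-monotone and $y_0\in S$, the inequality for $\Phi$ holds automatically.

Let $Z$ be the set of points $x\in C$ for which there is no $y\in C$ such that $\Phi(\cdot,y)\le0$ and $\theta(\cdot,y)<0$ near $x$. Note that $S'\subset Z$.

The next result takes the place of Ky Fan's inequality. Its proof combines the partition of unity argument of Browder (1968) with the separation argument used in continuation theorems (Browder (1960)).

**Theorem 2.3.** *Suppose that (C) and the following conditions hold:*

1. *in the second variable, $\Phi$ is explicitly quasi-convex and $\theta$ is quasi-convex;*
2. *for $f\in\{\Phi,\theta\}$ and $x\in K\setminus SEP(C,f)$, there is $y\in C$ with $f(\cdot,y)<0$ near $x$.*

*Then $Z$ is a compact subset of $K$, and some connected subset of $Z$ meets both $S$ and $S'$.*

*Proof.* The set $Z$ is closed by its definition, and $Z\subset K$ by (C). By condition 2, the sets $S\cap Z$ and $S'$ are closed.

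Suppose that no component of $Z$ meets both of them. In a compact Hausdorff space, the component of a point is the intersection of its clopen neighborhoods (Engelking, 1989, Theorem 6.1.23). By compactness, $Z$ is therefore the union of two disjoint, possibly empty, compact sets $Z_0$ and $Z_1$ with $Z_0\cap S'=\emptyset$ and $Z_1\cap S=\emptyset$. Take disjoint open sets $V_0\supset Z_0$ and $V_1\supset Z_1$.

Consider pairs $(U,y)$, with $U$ open in $C$ and $y\in C$, of three types:

- type 0: $U\subset V_0$ and $\theta(\cdot,y)<0$ on $U$;
- type 1: $U\subset V_1$ and $\Phi(\cdot,y)<0$ on $U$;
- type 2: $\Phi(\cdot,y)\le0$ and $\theta(\cdot,y)<0$ on $U$.

The sets $U$ of these types cover $Z_0$, $Z_1$ and $K\setminus Z$, respectively. The pair $(C\setminus K,y_0)$ is of type 2. Since $K$ is compact, there are finitely many such pairs $(U_j,y_j)$, $0\le j\le m$, with $\bigcup_jU_j=C$.

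Let $(\lambda_j)$ be a continuous partition of unity on $\operatorname{conv}\{y_0,\dots,y_m\}$ subordinate to $(U_j)$. Brouwer's theorem gives a point
$$x=\sum_j\lambda_j(x)y_j .$$
Call $j$ active if $\lambda_j(x)>0$; then $x\in U_j$.

If no active pair is of type 1, then $\theta(x,y_j)<0$ for all active $j$. Hence $\theta(x,x)<0$, which is false.

If some active pair is of type 1, then $x\in V_1$, so no active pair is of type 0. Thus $\Phi(x,y_j)\le0$ for all active $j$, with at least one strict inequality. Explicit quasi-convexity gives $\Phi(x,x)<0$, which is false as well. $\square$

By Proposition 2.2(4), condition 2 holds for admissible bifunctions. We shall also need the sets
$$W=SEP(C,\max\{\Phi,\theta\}),\qquad \Gamma_0=W\setminus(S\cup S'),\qquad T=\Gamma_0\cup S',$$
$$X=\{x\in S\mid\theta(x,\cdot)\ge0\text{ on }\operatorname{conv}S\},\qquad X'=\{x\in S'\mid\Phi(x,\cdot)\ge0\text{ on }\operatorname{conv}S'\}.$$
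Clearly $S\cup S'\subset W$, and every point of $X$ solves (E-LP).

**Proposition 2.4.** *Let $\Phi$ and $\theta$ be admissible on $K$, and let (C) hold.*

1. *For all $y\in C$,*
$$x\in T,\ \Phi(x,y)\le0\ \Longrightarrow\ \theta(x,y)\ge0, \tag{1}$$
$$x\in \Gamma_0,\ \theta(x,y)\le0\ \Longrightarrow\ \Phi(x,y)\ge0. \tag{2}$$
2. *The sets $S\cap K$, $S'$ and $W\cap K$ are compact, and $\overline T\cup Z\subset W\cap K$.*
3. *We have $\overline T\cap S\subset X$ and $\overline{\Gamma_0}\cap S'\subset X'$.*

*Proof.* Implication (1) is trivial for $x\in S'$. Let $x\in\Gamma_0$ and choose $w$ with $\Phi(x,w)<0$. Suppose that $\Phi(x,y)\le0$ and $\theta(x,y)<0$. By Proposition 2.2(1) and (2), both $\Phi(x,\cdot)$ and $\theta(x,\cdot)$ are negative at $y+t(w-y)$ for small $t>0$. This contradicts $x\in W$. The proof of (2) is symmetric.

By (1) and (C), $T\subset K$. Proposition 2.2(4) shows that $S\cap K$ and $S'$ are closed. Let $x\in K\setminus W$. Applying the same assertion to both bifunctions with a common $t$, we find $y$ such that $\Phi(\cdot,y)$ and $\theta(\cdot,y)$ are negative near $x$. Hence $W\cap K$ is closed and contains $Z$. This proves 2.

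Pseudo-monotonicity and quasi-convexity give
$$\Phi\le0\ \text{ on } C\times\operatorname{conv}S,\qquad \theta\le0\ \text{ on } C\times\operatorname{conv}S'. \tag{3}$$
By (1), it follows that $\theta\ge0$ on $T\times\operatorname{conv}S$. Let $x\in\overline T\cap S$ and $z\in\operatorname{conv}S$. If $\theta(x,z)<0$, Proposition 2.2(4) gives $z'\in[x,z]\subset\operatorname{conv}S$ with $\theta(\cdot,z')<0$ near $x$. This is impossible because $x\in\overline T$. Thus $x\in X$. The second inclusion follows in the same way from (2) and (3). $\square$

## 3. The regularization method for quasi-convex equilibrium problems

In the discrepancy principle, one prescribes how far the regularized solution is from satisfying the original problem, rather than the weight of the regularizing term. For quasi-convex bifunctions a suitable weight may not exist, but the discrepancy can still be prescribed.

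### 3.1. Main result

A *discrepancy function* is a function $\rho:C\to[0,+\infty[$ that vanishes exactly on $S$ and whose restriction to $W\cap K$ is continuous. If $C$ is compact and $\Phi$ is continuous, the gap function $\rho(x)=-\min_{y\in C}\Phi(x,y)$ is one.

There is also an explicit choice under the hypotheses of Theorem 2.3. Let $d$ be a bounded metric on $K$ whose topology is at least as fine as $\tau$, and put
$$\rho_d(x)=\sup_{y\in C}\ d\big(x,\{u\in K\mid \Phi(u,y)\ge0\}\big),\qquad x\in K. \tag{4}$$
The sets in (4) contain $S\cap K$, which is nonempty by Theorem 2.3. Hence $\rho_d$ is finite and $1$-Lipschitz for $d$. It vanishes on $S\cap K$, and it is positive on $K\setminus S$ by condition 2 of that theorem. Outside $K$, we set $\rho_d=0$ on $S$ and $\rho_d=1$ elsewhere.

Thus $\rho_d$ is a discrepancy function whenever $d$ induces $\tau$ on $K$. Such a metric exists for the norm topology, and for the weak topology if $E$ is separable.

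Given a discrepancy function $\rho$ and $\epsilon>0$, we define
$$\Psi_\epsilon(x,y)=\max\Big\{\Phi(x,y)-\big(\epsilon-\rho(x)\big)_+,\ \ \epsilon\theta(x,y)-\tfrac1\epsilon\big(\rho(x)-\epsilon\big)_+\Big\}.$$
This is an equilibrium bifunction, and it is quasi-convex in $y$ whenever $\Phi$ and $\theta$ are. Considering separately the cases $\rho(x)>0$ and $x\in S$, one sees that $\Psi_\epsilon\to\Phi$ pointwise as $\epsilon\to0$. Our regularized problem is

$$\text{find } x\in C \text{ such that } \Psi_\epsilon(x,y)\ge0\quad\forall y\in C, \tag{MREP}$$

and $S_\epsilon$ denotes its solution set.

**Theorem 3.1.** *Let $\Phi$ and $\theta$ be admissible on $K$, and let (C) hold. Then (E-LP) is solvable. Moreover:*

1. *For every discrepancy function and every $\epsilon>0$, the set $S_\epsilon$ is a nonempty subset of $K$, and $\bigcup_{\epsilon>0}S_\epsilon=\Gamma_0\cup S'$. If $\epsilon_n\to0$ and $x_n\in S_{\epsilon_n}$, then every cluster point of $(x_n)_n$ solves (E-LP).*

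*Assume in addition:*

- (N) *there is no nondegenerate segment $I\subset C$ such that $\Phi=\theta=0$ on $I\times I$.*

*Then $X$ and $X'$ are singletons, say $X=\{x^*\}$ and $X'=\{x^\circ\}$, and the following hold.*

2. *Every sequence $(x_n)_n$ as in assertion 1 converges to $x^*$. If $S$ is convex or $\theta$ is strictly pseudo-monotone, then $x^*$ is the only solution of (E-LP).*
3. *Let $\Gamma=\Gamma_0\cup\{x^*,x^\circ\}$. If $S\cap S'\ne\emptyset$, then $\Gamma=\{x^*\}$. Otherwise, there is a homeomorphism $\gamma:[0,1]\to\Gamma$ with $\gamma(0)=x^*$, $\gamma(1)=x^\circ$ and*
$$\theta(\gamma(s),\gamma(t))<0<\Phi(\gamma(s),\gamma(t))\qquad\text{for } 0<s<t<1 .$$

*Proof.* By Theorem 2.3 and Proposition 2.4, there is a connected set $Y\subset W\cap K$ meeting both $S$ and $S'$.

*Step 1. The sets $X$ and $X'$ are nonempty.* Any point of $S\cap S'$ belongs to both. Suppose that $S\cap S'=\emptyset$. The closed sets $S\cap K$ and $\overline{\Gamma_0}\cup S'$ cover $Y$ and both meet it, so they intersect. The same holds for $S'$ and $\overline{\Gamma_0}\cup(S\cap K)$. By Proposition 2.4(3),
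$$\emptyset\ne\overline{\Gamma_0}\cap S\subset X,\qquad \emptyset\ne\overline{\Gamma_0}\cap S'\subset X'. \tag{5}$$
In particular, (E-LP) is solvable in both cases.

*Step 2. Proof of assertion 1.* We claim that
$$S_\epsilon=\{x\in W\mid\rho(x)=\epsilon\}\cup\{x\in S'\mid\rho(x)\le\epsilon\}. \tag{6}$$
There are three cases.

- If $\rho(x)=\epsilon$, then $\Psi_\epsilon(x,\cdot)=\max\{\Phi(x,\cdot),\epsilon\theta(x,\cdot)\}$. So $x\in S_\epsilon$ if and only if $x\in W$.
- If $\rho(x)<\epsilon$, then $\Psi_\epsilon(x,\cdot)=\max\{\Phi(x,\cdot)-c,\epsilon\theta(x,\cdot)\}$ with $c>0$. This function is nonnegative if $x\in S'$. If instead $\theta(x,v)<0$ for some $v$, it is negative at $x+t(v-x)$ for small $t>0$, by Proposition 2.2(1) and (2).
- If $\rho(x)>\epsilon$, then $x\notin S$ and $\Psi_\epsilon(x,\cdot)=\max\{\Phi(x,\cdot),\epsilon\theta(x,\cdot)-c\}$ with $c>0$. The same argument, applied to a point $v$ with $\Phi(x,v)<0$, gives $x\notin S_\epsilon$.

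This proves (6). It follows that $\bigcup_\epsilon S_\epsilon=T\subset K$.

Take $a\in Y\cap S'$. If $\rho(a)\le\epsilon$, then $a\in S_\epsilon$. Otherwise, the interval $\rho(Y)$ contains $0$ and $\rho(a)$, hence also $\epsilon$. In both cases $S_\epsilon\ne\emptyset$.

Let $x$ be a cluster point of $(x_n)_n$. Then $x\in\overline T\subset W\cap K$. Since $\rho(x_n)\le\epsilon_n$, we have $\rho(x)=0$. Therefore $x\in\overline T\cap S\subset X$.

*Step 3. Proof of assertion 2.* Assume (N) from now on. Proposition 2.2(5) yields the following fact.

- (F) There are no distinct $u,v\in C$ such that $\Phi(u,\cdot)$, $\theta(u,\cdot)$, $\Phi(v,\cdot)$ and $\theta(v,\cdot)$ are all nonnegative on $[u,v]$.

Hence $X$ and $X'$ are singletons. By Step 2, the sequence $(x_n)_n$ lies in the compact set $K$ and has no cluster point other than $x^*$, so it converges to $x^*$.

If $S$ is convex, the solution set of (E-LP) is $X$. Two solutions $u,v$ of (E-LP) satisfy $\theta(u,v)\ge0$ and $\theta(v,u)\ge0$, so they also coincide if $\theta$ is strictly pseudo-monotone.

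*Step 4. A relation on $\Gamma$.* Let $a\in\Gamma_0$ and $b\in C\setminus\{a\}$. Quasi-convexity, (1) and (2) give
$$\Phi(a,b)\le0,\ \theta(a,b)\le0\ \Longrightarrow\ \Phi(a,\cdot)=\theta(a,\cdot)=0\ \text{ on }[a,b]. \tag{7}$$
Consequently,
$$\Phi(b,\cdot)\ \text{ or }\ \theta(b,\cdot)\ \text{ takes a negative value on }[a,b]. \tag{8}$$
Indeed, otherwise pseudo-monotonicity would give the premise of (7), and (F) would fail.

If $S\cap S'\neq\emptyset$, then $x^*=x^\circ\in S\cap S'$, and (8) with $b=x^*$ shows that $\Gamma_0=\emptyset$.

For the rest of the proof, let $S\cap S'=\emptyset$. By (5) and Proposition 2.4(2), $\Gamma=\overline{\Gamma_0}$ is a compact subset of $K$. For $a,b\in\Gamma_0$, implications (1), (2) and pseudo-monotonicity give
$$\theta(a,b)<0\Rightarrow\Phi(a,b)>0\Rightarrow\Phi(b,a)<0\Rightarrow\theta(b,a)>0\Rightarrow\theta(a,b)<0 .$$
We write $a\prec b$ when these four equivalent conditions hold.

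The relations $a\prec b$ and $b\prec a$ exclude each other. If neither holds, then $\Phi$ and $\theta$ vanish at $(a,b)$ and at $(b,a)$, and so $a=b$ by (7) and (F). We extend the relation by setting $x^*\prec x^\circ$ and $x^*\prec a\prec x^\circ$ for $a\in\Gamma_0$. For every $a\in\Gamma$, the set $\Gamma\setminus\{a\}$ is now the disjoint union of
$$L_a=\{x\in\Gamma\mid x\prec a\}\qquad\text{and}\qquad R_a=\{x\in\Gamma\mid a\prec x\}.$$

*Step 5. The sets $L_a$ and $R_a$ are open in $\Gamma$.* This is clear if $a\in\{x^*,x^\circ\}$. Let $a\in\Gamma_0$ and $b\in L_a$. Since $b\neq x^\circ$ and $x^*\in L_a$, it suffices to show that the points of $\Gamma_0$ near $b$ belong to $L_a$.

If $b\in\Gamma_0$, then $\theta(a,b)>0$. By Proposition 2.2(3), $\theta(\cdot,a)<0$ near $b$, as required.

If $b=x^*$, then $\theta(x^*,\cdot)$ takes a negative value on $[x^*,a]$, by (8). Proposition 2.2(4) gives $y\in[x^*,a]$ with $\theta(\cdot,y)<0$ near $x^*$. For $x\in\Gamma_0$ near $x^*$, we get $\Phi(x,y)>0$ from (1), while $\Phi(x,x^*)\le0$. Quasi-convexity forces $\Phi(x,a)>0$, that is, $x\prec a$.

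Interchanging $\Phi$ and $\theta$ exchanges $x^*$ with $x^\circ$ and reverses $\prec$. The same argument, with (2) in place of (1), therefore shows that $R_a$ is open.

*Step 6. The set $\Gamma$ is an arc.* Define $r:W\cap K\to\Gamma$ to be $x^*$ on $S\cap K$, to be $x^\circ$ on $S'$, and to be the identity on $\Gamma$. These three closed sets cover $W\cap K$, and the definitions agree on their intersections. So $r$ is continuous, and $r(Y)$ is a connected set containing $x^*$ and $x^\circ$. If it omitted some $a\in\Gamma_0$, it would be separated by $L_a$ and $R_a$. Hence $\Gamma=r(Y)$ is connected.

Transitivity follows by an argument going back to Eilenberg (1941). Let $a\prec b\prec c$. The map that sends $L_b$ to $b$ and fixes the other points of $\Gamma$ is continuous, so its image $R_b\cup\{b\}$ is connected. This image omits $a$ and contains $b\in R_a$. It therefore lies in $R_a$, and $a\prec c$.

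Thus $\prec$ is a linear order. Its order topology is Hausdorff and, by Step 5, coarser than the compact topology of $\Gamma$. So the two topologies coincide.

The space $\Gamma$ is metrizable. For the weak topology this is the theorem of Bennett et al. (1981): a linearly ordered topological space homeomorphic to a weakly compact subset of a Banach space is metrizable. Hence $\Gamma$ is a separable connected linearly ordered space with distinct first and last points. By Cantor's characterization of the real interval, there is an increasing homeomorphism $\gamma:[0,1]\to\Gamma$. The stated inequalities express that $\gamma(s)\prec\gamma(t)$. $\square$

**Remark 1.** Condition (N) holds if either bifunction is strictly pseudo-monotone. It also holds for $\theta(x,y)=g(y)-g(x)$ with $g$ strictly convex, although such a $\theta$ is strictly pseudo-monotone only when $g$ is injective. If (N) fails on a segment $I$, then for the problem restricted to $I$ we have $S_\epsilon=I$ for all $\epsilon$, and convergence fails. We do not claim that (MREP) has a unique solution.

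For two standard classes of regularizers, weak compactness is enough for norm convergence. Recall that $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $\|x_n-x\|\to0$.

**Corollary 3.2.** *Let $\tau$ be the weak topology, let $\Phi$ and $\theta$ be admissible on $K$, and let (C) hold. Assume one of the following:*

1. *$\theta$ is continuous along segments in its first variable, norm lower semicontinuous in its second variable, and there is $\beta>0$ such that $\theta(x,y)\ge0$ implies $\theta(y,x)\le-\beta\|x-y\|^2$;*
2. *$E$ is strictly convex with the Kadec–Klee property, and $\theta(x,y)=\|y-u\|^2-\|x-u\|^2$ for some $u\in E$.*

*Then (N) holds, and (4) with $d(x,y)=\|x-y\|$ defines a discrepancy function. Assertions 2 and 3 of Theorem 3.1 hold for the norm topology.*

*Proof.* Condition (N) follows from Remark 1. We show that $\overline T$ is norm compact. By the Eberlein–Šmulian theorem, it suffices to prove that a sequence $(x_n)_n$ in $\overline T$ converging weakly to $x$ converges in norm. Note that $\overline T\subset T\cup\{x^*\}$, by Proposition 2.4.

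We claim that there is $w\in C$ such that, with $w_t=x+t(w-x)$ and for each small $t>0$,
$$\theta(x_n,w_t)\ge0\quad\text{for all large } n .$$
If $x\in S$, then $x=x^*$, and $w=x$ works by (1) and (3). Otherwise, take $w$ with $\Phi(x,w)<0$. By Proposition 2.2(4), $\Phi(x_n,w_t)<0$ for large $n$. Then $x_n\in T$, and (1) proves the claim.

In case 1, the function $\theta(w_t,\cdot)$ is quasi-convex and norm lower semicontinuous, hence weakly lower semicontinuous. Thus
$$\beta\limsup_n\|x_n-w_t\|^2\le-\theta(w_t,x).$$
In case 2, we get $\limsup_n\|x_n-u\|\le\|w_t-u\|$. Letting $t\downarrow0$ gives $\|x_n-x\|\to0$ in both cases.

The weak and norm topologies therefore agree on $\overline T$, which contains $\Gamma$ and all the sets $S_\epsilon$. Finally, $\rho_d$ is weakly continuous on $\overline T$ and zero on $S\cap K$. These two closed sets cover $W\cap K$, so $\rho_d$ is a discrepancy function. $\square$

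**Remark 2.** In case 2, let $E$ be reflexive and let $\Phi$ be admissible on $C$. Then the only remaining requirement is $S\ne\emptyset$. Indeed, (C) holds with any $y_0\in S$ and $K=\{x\in C\mid\|x-u\|\le\|y_0-u\|\}$. The limit $x^*$ is the point of $S$ nearest to $u$.

We now compare (MREP) with the classical method. When the sums are quasi-convex, the two methods describe the same arc.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, including (N), the following hold.*

1. *Every solution of (REP) belongs to $\Gamma$.*
2. *If $\Phi+\epsilon\theta$ is quasi-convex in its second variable for all $\epsilon>0$, then every point of $\Gamma_0$ solves (REP) for some $\epsilon>0$.*
3. *If, in addition, the restrictions of $\Phi(\cdot,y)$ and $\theta(\cdot,y)$ to $\Gamma$ are upper semicontinuous for all $y\in C$, then (REP) is solvable for every $\epsilon>0$, and its solutions converge to $x^*$ as $\epsilon\to0$.*

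*Proof.* A solution of (REP) lies in $W$. By (3), it belongs to $X$ if it is in $S$, and to $X'$ if it is in $S'$. This proves 1.

Put $f_s=(1-s)\Phi+s\theta$ and, for $x\in\Gamma$,
$$\Lambda(x)=\{s\in[0,1]\mid f_s(x,\cdot)\ge0\text{ on }C\}.$$
This set is convex. We show that it is nonempty by a connectedness argument familiar from minimax theory (cf. Sion (1958)).

Suppose that all the convex sets $D_s=\{f_s(x,\cdot)<0\}$ are nonempty. Each lies in $D_0\cup D_1$. The sets $D_0$ and $D_1$ are disjoint because $x\in W$, and their traces on each segment of $C$ are relatively open by Proposition 2.2(2). So each $D_s$ meets exactly one of them. The sets $\{s\mid D_s\cap D_j\ne\emptyset\}$, $j=0,1$, then partition $[0,1]$ into two nonempty open sets, which is impossible.

For $x\in\Gamma_0$ we have $\Lambda(x)\subset\,]0,1[$, and assertion 2 follows with $\epsilon=s/(1-s)$.

Under the assumption in 3, the graph of $\Lambda$ is compact. Fix $\sigma\in\,]0,1[$ and consider the sets
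$$\{x\in\Gamma\mid\Lambda(x)\cap[0,\sigma]\ne\emptyset\},\qquad\{x\in\Gamma\mid\Lambda(x)\cap[\sigma,1]\ne\emptyset\}.$$
They are closed, cover the connected set $\Gamma$, and contain $x^*$ and $x^\circ$, respectively. So they have a common point $x$. Then $\sigma\in\Lambda(x)$, which proves solvability.

If $s_n\in\Lambda(x_n)$ and $s_n\to0$, every cluster point $x$ of $(x_n)_n$ satisfies $0\in\Lambda(x)$. Hence $x\in\Gamma\cap S=\{x^*\}$. $\square$

In the setting of Corollary 3.2, norm upper semicontinuity is enough in assertion 3.

The next result applies under the hypotheses of (Alleche et al., 2015, Theorem 3.1) with the single addition that $\Phi$ is explicitly quasi-convex in its second variable. It uses $Z$ in place of $W$ in (6).

**Proposition 3.4.** *Let $\tau$ be the norm topology and $d$ the norm distance. Suppose that (C) and the following conditions hold:*

1. *$\Phi$ is pseudo-monotone and explicitly quasi-convex in its second variable;*
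2. *$\theta$ is quasi-convex in its second variable;*
3. *$\Phi$ and $\theta$ are upper semicontinuous in their first variable on $K$.*

*Then, for every $\epsilon>0$, the set*
$$Z_\epsilon=\{x\in Z\mid\rho_d(x)=\epsilon\}\cup\{x\in S'\mid\rho_d(x)\le\epsilon\}$$
*is nonempty. If $\epsilon_n\to0$ and $x_n\in Z_{\epsilon_n}$, then $(x_n)_n$ has cluster points, and all of them solve (E-LP). If $\theta$ is strictly pseudo-monotone, the sequence converges to the unique solution of (E-LP).*

*Proof.* Theorem 2.3 applies, and $\rho_d$ is continuous on $K$. As in Step 2 above, $Z_\epsilon\ne\emptyset$. The sequence lies in the compact set $Z$, and its cluster points belong to $Z\cap S$.

Let $x\in Z$ and $z\in S$. Then $\Phi(\cdot,z)\le0$ on $C$. If $\theta(x,z)<0$, then $\theta(\cdot,z)<0$ near $x$, contrary to $x\in Z$. So every point of $Z\cap S$ solves (E-LP). The last assertion follows as in Step 3. $\square$

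### 3.2. Examples and limits of other regularizations

**Example 3.5.** Let $C=K=[0,1]$ and
$$\Phi(x,y)=x\Big(y-x-\frac{(y-x)^2}{4}\Big),\qquad\theta(x,y)=(x-2)(y-x).$$
The bifunction $\theta$ is strongly monotone. The bifunction $\Phi$ has the sign of $x(y-x)$, so it is pseudo-monotone. Each function $\Phi(x,\cdot)$ is zero or strictly increasing. Thus the hypotheses of Theorem 3.1, and those of (Alleche et al., 2015, Theorem 3.1), are satisfied.

Nevertheless, (REP) has no solution for $0<\epsilon\le1$. Indeed, put $\Phi_\epsilon=\Phi+\epsilon\theta$.

1. We have $\Phi_\epsilon(0,1)=-2\epsilon<0$ and $\Phi_\epsilon(1,0)=\epsilon-\frac54<0$.
2. For $0<x<1$, the function $\Phi_\epsilon(x,\cdot)$ is strictly concave and vanishes at $x$. It is therefore negative at $0$ or at $1$.

On the other hand, $S=\{0\}$, $S'=\{1\}$, $W=C$ and $\rho_d(x)=x$. By (6), the unique solution of (MREP) is $\min\{\epsilon,1\}$.

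**Example 3.6.** Let $C=K$ be the closed Euclidean unit disc, let $R$ be the rotation through $\pi/2$, and put
$$\Phi(x,y)=\min\{0,(1-\|x\|)(y_1-x_1)\},\qquad\theta(x,y)=\langle x+Rx,y-x\rangle .$$
Both bifunctions are continuous and quasi-convex in $y$. The first is pseudo-monotone because it is nonpositive, and the second is strongly monotone. The set $S$ is the unit circle, and $\theta(x,-Rx)=-2$ for every $x\in S$. Hence (E-LP) has no solution.

So explicit quasi-convexity of $\Phi$ cannot be weakened to quasi-convexity, whichever regularization is used.

Finally, we explain why a discrepancy function is needed. Fix $C=K=[0,1]$ and $\theta(x,y)=(x-2)(y-x)$. Let $\mathcal A$ be the class of equilibrium bifunctions satisfying (A1), (A2) and (A3)(a). For $\Phi\in\mathcal A$, the unique solution of (E-LP) is $x^*(\Phi)=\max SEP(C,\Phi)$.

A *scheme* assigns to each $\Phi\in\mathcal A$ a sequence of sets $\Sigma_n(\Phi)\subset C$. It *succeeds* for $\Phi$ if these sets are nonempty for large $n$ and
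$$\sup\{|x-x^*(\Phi)|\ :\ x\in\Sigma_n(\Phi)\}\to0 .$$

**Proposition 3.7.**

1. *Let $H_n:\mathbb R^2\to\mathbb R$ be upper semicontinuous and nondecreasing in each variable. Then the scheme*
$$\Sigma_n(\Phi)=\{x\in C\mid H_n(\Phi(x,y),\theta(x,y))\ge0\ \ \forall y\in C\}$$
*fails for some Lipschitz continuous $\Phi\in\mathcal A$.*
2. *If the condition $x\in\Sigma_n(\Phi)$ depends only on $n$, $x$ and the function $\Phi(x,\cdot)$, then the scheme fails for some $\Phi\in\mathcal A$.*

*Proof.* For assertion 1, we may suppose that the scheme succeeds for the zero bifunction and for $\Phi_0(x,y)=x(y-x)$. The corresponding limits are $1$ and $0$. So there is $n_0$ such that, for $n\ge n_0$,
$$\tfrac12\notin\Sigma_n(0)\quad\text{and}\quad\Sigma_n(\Phi_0)\subset[0,\eta_n],\qquad\text{where } \eta_n\le\tfrac12,\ \ \eta_n\to0 .$$
Since $\theta(\frac12,\cdot)\ge-\frac34$, we have $H_n(0,-\frac34)<0$. By upper semicontinuity, $H_n(\delta_n,-\frac34)<0$ for some $\delta_n>0$.

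For $k\ge1$, let $c_k>0$ be the minimum of $1$ and the finitely many $\delta_n$ with $n\ge n_0$ and $\eta_n>1/k$. Put
$$a(x)=\sum_{k\ge1}2^{-k}c_k\Big(x-\frac1k\Big)_+,\qquad\Phi(x,y)=a(x)(y-x)_+-x(x-y)_+ .$$
The function $a$ is Lipschitz, $0<a(x)\le x$ for $x>0$, and $a\le\delta_n$ on $[0,\eta_n]$. The bifunction $\Phi$ is Lipschitz and has the same sign as $\Phi_0$, and each $\Phi(x,\cdot)$ is zero or strictly increasing. So $\Phi\in\mathcal A$.

Since $\Phi\le\Phi_0$, we have $\Sigma_n(\Phi)\subset[0,\eta_n]$. For $x$ in this interval, $\Phi(x,1)\le\delta_n$ and $\theta(x,1)\le-\frac34$, so $H_n(\Phi(x,1),\theta(x,1))<0$. Hence $\Sigma_n(\Phi)=\emptyset$ for all $n\ge n_0$.

For assertion 2, define $\Phi_1(x,y)=y-x$ and $\Phi_2(x,y)=0$ when $x\le\frac12$, and
$$\Phi_1(x,y)=\Phi_2(x,y)=\big(x-\tfrac12\big)(y-x)_+-(x-y)_+\qquad\text{when }x>\tfrac12 .$$
As $x\downarrow\frac12$, the last expression tends to $\min\{y-\frac12,0\}$. So both bifunctions are upper semicontinuous in $x$. They satisfy (A2), being continuous and either zero or strictly increasing in $y$. The first has the sign of $y-x$. For the second, $\Phi_2(y,x)>0$ implies $\frac12<y<x$, and hence $\Phi_2(x,y)<0$. Thus both belong to $\mathcal A$, and
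$$x^*(0)=1,\qquad x^*(\Phi_1)=0,\qquad x^*(\Phi_2)=\tfrac12 .$$
The assumption gives $\Sigma_n(\Phi_2)\subset\Sigma_n(0)\cup\Sigma_n(\Phi_1)$. So the scheme cannot succeed for all three bifunctions. $\square$

**Remark 3.** By assertion 2, a successful scheme must use $\Phi(x',\cdot)$ at points $x'\ne x$. Ours needs this only for nearby points. By (4) and (6), whether $x\in K$ solves (MREP) with $\rho=\rho_d$ is determined by $\theta(x,\cdot)$ and the functions $\Phi(x',\cdot)$ with $x'\in K$ and $d(x,x')\le2\epsilon$.

## 4. Applications to quasi-hemivariational inequalities

Let $i$ be a continuous embedding of $E$ into $L^p(\Omega;\mathbb R^n)$, where $1<p<+\infty$ and $\Omega\subset\mathbb R^m$ is a bounded domain. Let $J$ be a locally Lipschitz functional on that space. Its Clarke derivative $J^0$ is jointly upper semicontinuous, and it is finite, sublinear and Lipschitz in the direction (Clarke, 1990, Proposition 2.1.1).

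Let $h:C\to[0,+\infty[$ and $F:C\to E^*$. Let $A,G:C\rightrightarrows E^*$ have nonempty, convex and weak\* compact values. For $\lambda\ge0$, we seek $u\in C$ and $z\in A(u)+\lambda G(u)$ such that

$$\langle z,v-u\rangle+h(u)J^0(iu;iv-iu)-\langle Fu,v-u\rangle\ge0\quad\forall v\in C. \tag{9}$$

The case $\lambda=0$ is the quasi-hemivariational inequality. We call $u$ a *regularized solution* if it solves (9) for some $\lambda>0$. Put
$$\Phi(u,v)=\sup_{z\in A(u)}\langle z,v-u\rangle+h(u)J^0(iu;iv-iu)-\langle Fu,v-u\rangle,\qquad\theta(u,v)=\sup_{z\in G(u)}\langle z,v-u\rangle .$$
The values of $A+\lambda G$ are nonempty, convex and weak\* compact. By (Alleche et al., 2015, Theorem 4.1), $u$ therefore solves (9) if and only if $u\in SEP(C,\Phi+\lambda\theta)$.

Theorem 4.6 of the same paper treats every prescribed $\lambda>0$. It requires norm compact values, norm upper semicontinuity and a norm compact set of coerciveness. These requirements can be relaxed when $\lambda$ is selected through a discrepancy function.

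**Theorem 4.1.** *Let $\tau$ be the weak topology and suppose that:*

1. *$\Phi$ and $\theta$ are pseudo-monotone and satisfy (C) and (N);*
2. *on each segment of $C$, the mappings $A$ and $G$ are weak\* upper semicontinuous, $F$ is weak\* continuous and $h$ is continuous.*

*Then (E-LP) has a unique solution $u^*$, and one of the following holds:*

- *$u^*$ is the unique solution of (9) for every $\lambda>0$;*
- *there is a weakly continuous injection $\gamma:[0,1]\to K$ with $\gamma(0)=u^*$ such that the set of regularized solutions contains $\gamma(]0,1[)$ and is contained in $\gamma([0,1])$.*

*For every discrepancy function $\rho$, there are regularized solutions $u_n$ with $\rho(u_n)\to0$, and every such sequence converges weakly to $u^*$.*

*Proof.* Both bifunctions are convex and norm continuous in the second variable. We check upper hemicontinuity in the first. Fix $u,v,w\in C$ and let $u_t=u+t(w-u)$. The set $A([u,w])$ is weak\* compact, hence bounded in norm by some $M$. Thus
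$$\sup_{z\in A(u_t)}\langle z,v-u_t\rangle\le\sup_{z\in A(u_t)}\langle z,v-u\rangle+tM\|w-u\| .$$
By weak\* upper semicontinuity, the upper limit of the right side as $t\downarrow0$ is at most $\sup_{z\in A(u)}\langle z,v-u\rangle$. The same argument applies to $G$ and to $-F$. The term containing $J^0$ is upper semicontinuous at $t=0$, since $h(u_t)$ is nonnegative and continuous in $t$. Hence $\Phi$ and $\theta$ are admissible on $C$.

The set $S$ is convex. Indeed, if $x\in(\operatorname{conv}S)\setminus S$, Proposition 2.2(4) gives $y$ with $\Phi(y,x)>0$, contrary to (3). Theorem 3.1 and Corollary 3.3(1) and (2) now give the uniqueness of $u^*$ and the two alternatives.

Finally, $\rho$ is weakly continuous on the weakly compact set $\Gamma$ and vanishes there only at $u^*$. The regularized solutions form a dense subset of $\Gamma$, and the last assertion follows. $\square$

**Conclusions.** For quasi-convex bifunctions, the Tikhonov problem may have no solution, and no nondecreasing, upper semicontinuous pointwise rule can replace it in general. For admissible bifunctions satisfying (C), a maximum governed by a discrepancy function gives solvable regularized problems whose solutions cluster at bilevel solutions. Under (N) these solutions converge. If moreover the sums $\Phi+\epsilon\theta$ are quasi-convex in the second variable, the set $\Gamma$ is the closure of the classical Tikhonov trajectory.

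## References

Alleche, B., Rădulescu, V. D., Sebaoui, M., 2015. The Tikhonov regularization for equilibrium problems and applications to quasi-hemivariational inequalities. Optim. Lett. 9, 483–503. (Statements and numbering are quoted from the preprint version.)

Bennett, H. R., Lutzer, D. J., van Wouwe, J. M., 1981. Linearly ordered Eberlein compact spaces. Topology Appl. 12, 11–18.

Bianchi, M., Kassay, G., Pini, R., 2021. Regularization of Brézis pseudomonotone variational inequalities. Set-Valued Var. Anal. 29, 175–190.

Bianchi, M., Schaible, S., 1996. Generalized monotone bifunctions and equilibrium problems. J. Optim. Theory Appl. 90, 31–43.

Blum, E., Oettli, W., 1994. From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145.

Bowman, V. J., 1976. On the relationship of the Tchebycheff norm and the efficient frontier of multiple-criteria objectives. In: Multiple Criteria Decision Making. Lecture Notes in Economics and Mathematical Systems 130. Springer, pp. 76–86.

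Browder, F. E., 1960. On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. 4, 183–191.

Browder, F. E., 1968. The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. 177, 283–301.

Clarke, F. H., 1990. Optimization and Nonsmooth Analysis. SIAM, Philadelphia.

Després, L. M., Pischke, N., 2026. On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563.

Dinh, B. V., Hung, P. G., Muu, L. D., 2014. Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems. Numer. Funct. Anal. Optim. 35, 539–563.

Dinh, B. V., Muu, L. D., 2011. On penalty and gap function methods for bilevel equilibrium problems. J. Appl. Math. 2011, 1–14.

Eilenberg, S., 1941. Ordered topological spaces. Amer. J. Math. 63, 39–45.

Engelking, R., 1989. General Topology. Heldermann, Berlin.

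He, Y., 2012. The Tikhonov regularization method for set-valued variational inequalities. Abstr. Appl. Anal. 2012, Article ID 172061.

Hung, P. G., Muu, L. D., 2011. The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions. Nonlinear Anal. 74, 6121–6129.

Iusem, A., Lara, F., 2022. Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems. J. Optim. Theory Appl. 193, 443–461.

Konnov, I. V., Dyabilkin, D. A., 2011. Nonmonotone equilibrium problems: coercivity conditions and weak regularization. J. Glob. Optim. 49, 575–587.

Morozov, V. A., 1966. On the solution of functional equations by the method of regularization. Soviet Math. Dokl. 7, 414–417.

Schaible, S., 1983. Bicriteria quasiconcave programs. Cahiers Centre Études Rech. Opér. 25, 93–101.

Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171–176.

Warburton, A. R., 1983. Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. 40, 537–557.
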